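# JOINTLY DISTRIBUTION-FREE DONSKER NORMS ARE ONE-DIMENSIONAL

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Doob's derivation of the Kolmogorov–Smirnov theorems[1] rests on two reductions. A change of variable removes the sampling distribution, and a Gaussian process then takes the place of the empirical one. The second reduction, justified by Donsker,[2] now applies to a great variety of distances $\sup_{f\in\mathcal F}|\int f\,dP-\int f\,dQ|$ on arbitrary sample spaces. The classes $\mathcal F$ for which it is valid are called Donsker classes.

The first reduction fails already for bivariate distribution functions.[3] Multivariate distances of the above form continue to be proposed,[4] but they are calibrated by resampling. The distribution-free multivariate methods of Rosenblatt and Khmaladze, and those based on multivariate ranks,[5] use transformations which depend on the hypothesis or on the data. We ask whether a distribution-free distance has been overlooked. Three results are proved, all for countable Donsker classes containing a nonconstant function.

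Theorem 1 is a classification, valid on any sample space. Let the sampling distribution range over a family dense in total variation among the distributions having a density with respect to a fixed measure. Suppose that, for every $k$, the joint limiting distribution of the distances between $k$ independent samples is the same throughout this family. Then the distance depends on the observations through a single real variable, and is invariant under increasing changes of that variable. It is consequently distribution-free for finite samples too. The same conclusion follows if the one-sample statistics of blocks of consecutive observations are jointly distribution-free in the limit.

Theorem 2 shows that if such a distance on $\mathbb R^d$ is translation invariant, with Lebesgue densities as the model, it sees only one linear projection of the data. For $d\ge2$ it is therefore not a metric.

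Theorem 3 concerns a single statistic. If $\mathcal F$ consists of continuous functions on $\mathbb R^d$, $d\ge2$, the limiting distribution of the one-sample statistic cannot be the same for all nonatomic distributions, singular ones included. We have not decided whether a single statistic would suffice in Theorem 1.

The closest earlier result known to us is that of Birnbaum and Rubin,[6] who characterized the symmetric statistics which are functions of $F(X_1),\dots,F(X_n)$. They begin with the real line and impose a condition on the distribution under alternatives. Here only null distributions are given, and the line has to be constructed. We use Gromov's theorem on distance matrices, and a Ramsey argument modelled on the spreading models of Brunel and Sucheston.[7] The three main steps are carried out in the Appendix.

[1] J. L. Doob, *Ann. Math. Statist.*, Vol. 20 (1949), pp. 393–403.

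[2] M. D. Donsker, *ibid.*, Vol. 23 (1952), pp. 277–281. For the general theory see A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, 1996.

[3] P. B. Simpson, *Ann. Math. Statist.*, Vol. 22 (1951), pp. 476–478.

[4] They are called integral probability metrics; see A. Müller, *Adv. Appl. Probab.*, Vol. 29 (1997), pp. 429–443. A recent example is in S. Paik, M. Celentano, A. Green and R. J. Tibshirani, *J. Mach. Learn. Res.*, Vol. 26 (2025).

[5] M. Rosenblatt, *Ann. Math. Statist.*, Vol. 23 (1952), pp. 470–472; E. Khmaladze, *Bernoulli*, Vol. 22 (2016), pp. 563–588; N. Deb and B. Sen, *J. Amer. Statist. Assoc.*, Vol. 118 (2023), pp. 192–207.

[6] Z. W. Birnbaum and H. Rubin, *Ann. Math. Statist.*, Vol. 25 (1954), pp. 593–598.

[7] A. Brunel and L. Sucheston, *Math. Systems Theory*, Vol. 7 (1974), pp. 294–299.

**2. The problem.** Let $(\Omega,\mu)$ be a probability space. Let $\mathcal P$ be a family of probability measures $P\ll\mu$, dense in total variation among all such measures. On $\mathbb R^d$, for example, $\mathcal P$ may consist of the distributions with smooth positive densities. Let $\mathcal F$ be a countable class of measurable functions, not all almost everywhere constant. For a signed measure $\nu$ of total mass zero put

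$$\|\nu\|=\sup_{f\in\mathcal F}\Big|\int f\,d\nu\Big|. \tag{2.1}$$

We call this a norm, although it may vanish when $\nu\ne0$.

Let $X_1,X_2,\dots$ be independent with distribution $P$, and let $P_n$ be the empirical distribution of the first $n$. We assume that $\mathcal F$ is a Donsker class for every $P\in\mathcal P$. That is, $n^{1/2}(P_n-P)$ converges in distribution in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian element $G_P$ with covariance $\operatorname{Cov}_P(f,g)$.

There is an evident source of distribution-free norms. Let $U:\Omega\to[0,1]$ be uniformly distributed under $\mu$, and let $S$ be a set of finite sequences with uniformly bounded terms. Consider

$$\|\nu\|=\sup_{(c_1,\dots,c_m)\in S}\ \ \sup_{0=t_0\le t_1\le\cdots\le t_m=1}\ \Big|\sum_{j=1}^m c_j\,\nu\{t_{j-1}<U\le t_j\}\Big|. \tag{2.2}$$

The single sequence $(1,0)$ gives Kolmogorov's norm, and $(0,1,0)$ gives Kuiper's. The sequences with $\sum|c_j|^{p/(p-1)}\le1$ give the $p$-variation norm, for which Donsker's theorem holds when $p>2$.[8]

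We call the norm (2.1) *one-dimensional* if there are $U$, $S$ and a null set $N$ with the following properties. The functions of $\mathcal F$ are bounded off $N$, and (2.2) holds for every $\nu$ of total mass zero which consists of an absolutely continuous part and finitely many atoms off $N$.

The problem is to compare four conditions.

(a) For every $k$, if $P_n^1,\dots,P_n^k$ are the empirical distributions of $k$ independent samples, the limiting distribution of the matrix $(n^{1/2}\|P_n^i-P_n^j\|)_{i,j\le k}$ is the same for all $P\in\mathcal P$.

(b) If $P_{n,s,t}$ is the empirical distribution of the $X_i$ with $ns<i\le nt$, the joint limiting distribution of any finite number of the variables $n^{1/2}\|P_{n,s,t}-P\|$, $0\le s<t$, is the same for all $P\in\mathcal P$.

(c) For every $n$, the joint distribution of the variables $\|\sum_{i\le n}a_i(\delta_{X_i}-P)\|$, $a\in\mathbb R^n$, is the same for all $P\in\mathcal P$.

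(d) The norm is one-dimensional.

Condition (c) implies (a) and (b) by passage to the limit. Condition (d) implies (c) by the classical argument. The distribution function $F$ of $U$ under $P$ is continuous, so the variables $V_i=F(U(X_i))$ are independent and uniform. With probability 1, the relations $U(X_i)\le t$ and $V_i\le F(t)$ are equivalent for all $t$. Replacing each $t_j$ in (2.2) by $F(t_j)$ expresses the variables of (c) in terms of the $V_i$ alone.

[8] R. M. Dudley, *Ann. Probab.*, Vol. 20 (1992), pp. 1968–1982.

**3. Derivation of the theorems.**

THEOREM 1. *Let $\mathcal P$ be dense in total variation among the probability measures $P\ll\mu$. Let $\mathcal F$ be a countable class, not all of whose members are almost everywhere constant, which is Donsker for every $P\in\mathcal P$. Then* (a), (b), (c) *and* (d) *are equivalent.*

It remains to deduce (d) from (a) or (b). From now on functions which differ by a constant are identified. The standard deviation $|f|_P$ is then a Hilbert norm. Let $K_P$ be the closed convex hull of $\mathcal F\cup-\mathcal F$ in this norm. It is compact for $P\in\mathcal P$, since a Donsker class is totally bounded.

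In a bounded symmetric convex subset of a Hilbert space, $0$ is the unique point whose greatest distance from the other points is least. An isometry between two such sets therefore fixes $0$, preserves inner products, and extends linearly to their closed spans.

We prove in section 4:

(A) *Either* (a) *or* (b) *implies that the sets $K_P$, $P\in\mathcal P$, are isometric to one another.*

Let $\rho$ be their common radius. The variance is lower semicontinuous in $P$ for total variation, because

$$|f|_P^2=\sup_M\ \tfrac12\iint\min\{(f(x)-f(y))^2,M\}\,dP(x)\,dP(y).$$

Hence $|f|_P\le\rho$ for all $f\in\mathcal F$ and all $P\ll\mu$. Putting half the mass of $P$ where $f$ is large and half where it is small, we see that the essential oscillation of $f$ is at most $2\rho$. In particular $\rho>0$, and we rescale $\mathcal F$ so that $\rho=\frac12$.

The variances of differences of members of the convex hull are now uniformly continuous functions of $P$, with a common modulus. Thus every $K_P$, $P\ll\mu$, is compact and is a Gromov–Hausdorff limit of the sets in (A). Compact metric spaces at Gromov–Hausdorff distance zero are isometric.[9] We have obtained:

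(3.1) *The sets $K_P$, $P\ll\mu$, are compact, mutually isometric, and of radius $\frac12$. Each of their elements has a version with values in $[0,1]$.*

Write $K=K_\mu$. By bounded convergence and compactness, $K_P$ is the image of $K$ in $L^2(P)$ modulo constants.

Let $H$ be $L^2[0,1]$ modulo constants. An *$S$-step function* is a function $\sum c_j1_{(t_{j-1},t_j]}$ with $c$ and $t$ as in (2.2). In sections 5 and 6 we deduce from (3.1):

(B) *There is a set $S$ of finite sequences with terms in $[0,1]$ such that the closure $L$ of the $S$-step functions in $H$ is convex, symmetric, and isometric to $K$. Moreover:*

(i) *$S$ is closed under deletion of terms and under $c\mapsto1-c$;*

(ii) *each $g\in L$ has a version such that $(g(u_1),\dots,g(u_m))\in S$ for every $m$ and almost all $u_1<\dots<u_m$;*

(iii) *the alternating sequences of zeros and ones in $S$ have bounded length.*

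(C) *Every isometry of $L$ onto $K$ has the form $g\mapsto\pm g(U)$, where $U$ is uniformly distributed under $\mu$.*

Thus $K=\{g(U):g\in L\}$. Let $\mathcal F'$ consist of the functions $g(U)$, where $g$ is an $S$-step function with rational $t_j$ and with $c$ in a fixed countable dense subset of $S$. By right continuity in the $t_j$, the right side of (2.2) is the norm defined by $\mathcal F'$.

The countable classes $\mathcal F$ and $\mathcal F'$ both have $K$ as their closed symmetric convex hull. So each member of either class is, up to constants, a bounded almost everywhere limit of absolutely convex combinations of members of the other. Collect the exceptional sets into one null set $N$. Bounded convergence then gives (2.2) for the required measures $\nu$. This proves Theorem 1.

A one-dimensional norm on $\mathbb R^d$ can separate all absolutely continuous distributions: it suffices to take $U$ one-to-one. The next theorem shows that translation invariance is then lost.

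THEOREM 2. *In Theorem 1 let $\Omega=\mathbb R^d$, let $\mu$ be equivalent to Lebesgue measure, and suppose that one of* (a)–(d) *holds. Suppose that $\|P-Q\|$ is unchanged when absolutely continuous $P$ and $Q$ are translated together. Then there is a linear form $\ell$ such that every $f\in\mathcal F$ is almost everywhere a function of $\ell$. In particular, if $d\ge2$, there are distinct absolutely continuous distributions at distance zero.*

By the Hahn–Banach theorem, $K$ consists of the bounded $f$ such that $|\int f\,d(P-Q)|\le\|P-Q\|$ for all absolutely continuous $P,Q$. Hence $K$ is translation invariant.

Let $\mathcal A_q$ be the class of subsets of $[0,1]$, modulo null sets, whose indicators have at most $q$ jumps in $(0,1)$. By (i)–(iii), the sets whose indicators lie in $K$ are exactly the sets $U^{-1}A$, $A\in\mathcal A_q$, for some finite $q$. Here $q\ge1$, since an element of norm $\frac12$ with values in $[0,1]$ is an indicator. The class $\mathcal A_q$ generates the Borel sets. Translation by $v$ therefore induces an automorphism $\tau_v$ of the Borel sets of $[0,1]$ modulo null sets. It is continuous in measure and preserves $\mathcal A_q$.

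If $q\ge3$, it also preserves $\mathcal A_{q-2}$. Indeed, given $A\in\mathcal A_q$, consider the essential union of the sets $A\triangle A'$ of measure less than $\varepsilon$, with $A'\in\mathcal A_q$. If $A\in\mathcal A_{q-2}$, this union is $[0,1]$ for every $\varepsilon$. Otherwise, for small $\varepsilon$, it lies within $3\varepsilon$ of the jumps of $A$ and the points $0,1$, since an alteration elsewhere costs two more jumps. This distinction is preserved by $\tau_v$.

Repeating the argument, we find that $\tau_v$ preserves $\mathcal A_1$ or $\mathcal A_2$. In either case it preserves $\mathcal A_2$, whose members are the symmetric differences of two members of $\mathcal A_1$. These are the arcs of the circle $\mathbb R/\mathbb Z$.

The arcs $\tau_v[0,s]$ increase strictly and continuously with $s$, and their differences are arcs. So only one of their endpoints moves, and $\tau_v$ is induced by a homeomorphism $h_v$ of the circle. We have $h_{v+w}=h_vh_w$, so $h_v=h_{v/2}^2$ preserves orientation. Then $h_v(u)$ is the initial point of the arc $\tau_v[u,u+\frac12]$, and is continuous in $v$.

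For each $v$ we have $U(x+v)=h_v(U(x))$ for almost all $x$. By Fubini's theorem there is an $x_0$ such that, with $u_0=U(x_0)$,

$$U(x_0+v)=h_v(u_0)\quad\text{for almost all }v. \tag{3.2}$$

The stabilizer $\Gamma$ of $u_0$ is a closed subgroup of $\mathbb R^d$, and the manifold $\mathbb R^d/\Gamma$ maps continuously and injectively into the circle. Its dimension is thus at most 1, so $\Gamma$ contains the kernel of a linear form $\ell$. By (3.2), $U$ is almost everywhere a function of $\ell$. This proves Theorem 2.

When singular distributions are admitted and the functions are continuous, no joint distributions are needed.

THEOREM 3. *Let $d\ge2$. Let $\mathcal F$ be a countable class of continuous functions on $\mathbb R^d$, not all constant, which is Donsker for every nonatomic $P$ of compact support. Then the distribution of $\|G_P\|$ is not the same for all these $P$.*

Suppose that there is a common distribution function $\Phi$. The standard Gaussian tail formula[10]

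$$\lim_{\lambda\to\infty}\lambda^{-2}\log(1-\Phi(\lambda))=-\frac1{2\sup_f|f|_P^2}$$

shows that $\sup_f|f|_P$ is independent of $P$. As before, we may suppose that it equals $\frac12$ and that the functions take values in $[0,1]$.

Take $P$ uniform on the open unit cube $R$. By total boundedness, a sequence in $\mathcal F$ converges in $L^2(P)$ to a function of standard deviation $\frac12$. This is the indicator of a set $C\subset R$ of measure $\frac12$.

Let $Z$ be the set of points of $R$ all of whose neighborhoods meet both $C$ and $R\setminus C$ in positive measure. It is closed in $R$. If $Z$ were countable, $R\setminus Z$ would be connected, since $d\ge2$. But it would also be the disjoint union of two nonempty open sets, one essentially contained in $C$ and one essentially disjoint from $C$. Hence $Z$ is uncountable, and carries a nonatomic probability measure $Q$ of compact support.

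Let $Y$ have distribution $Q$, and let $\xi$ be an independent variable equal to 0 or 1 with equal probabilities. Choose $Y_m$ uniformly among the points within $1/m$ of $Y$ which lie in $C$ if $\xi=1$, and in $R\setminus C$ if $\xi=0$. The distribution $Q_m$ of $Y_m$ is absolutely continuous, so $1_C$ belongs to the closure of $\mathcal F$ in $L^2(Q_m)$. Also $1_C(Y_m)=\xi$, while $f(Y_m)\to f(Y)$ for each $f\in\mathcal F$.

For finite $\mathcal F_0\subset\mathcal F$, the Gaussian vector $(G_{Q_m}|_{\mathcal F_0},\,G_{Q_m}(1_C))$ therefore converges in distribution to $(G_Q|_{\mathcal F_0},\,\zeta/2)$, where $\zeta$ is standard normal and independent of $G_Q$. Hence

$$\Phi(\lambda)\le Pr\Big\{\max_{f\in\mathcal F_0}|G_Q(f)|\le\lambda\Big\}\,Pr\{|\zeta|\le2\lambda\}.$$

Letting $\mathcal F_0$ increase to $\mathcal F$ gives $\Phi(\lambda)\le\Phi(\lambda)Pr\{|\zeta|\le2\lambda\}$. Thus $\Phi$ vanishes identically, which is absurd. This proves Theorem 3.

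[9] D. Burago, Yu. Burago and S. Ivanov, *A Course in Metric Geometry*, 2001, §7.3.

[10] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, 1991, §3.1.

## APPENDIX

**4. Recovery of $K_P$ from the limiting distributions.** We prove (A). Let $\gamma_P$ be the distribution of $G_P$. Its support $E_P$ is a separable closed linear subspace of $\ell^\infty(\mathcal F)$.

The evaluations $y\mapsto y(f)$, $f\in\mathcal F$, determine the norm of $E_P$. So the dual unit ball is their weak\* closed symmetric convex hull. This ball is weak\* compact and metrizable. Its natural map into $L^2(\gamma_P)$ is continuous by dominated convergence, and injective because $\gamma_P$ has full support. The image is the closed symmetric convex hull of the random variables $G_P(f)$. We may thus identify *$K_P$ with the dual unit ball of $E_P$, in the metric of $L^2(\gamma_P)$.*

Suppose that (a) holds. The limiting matrix is $(\|G^i-G^j\|)$, where the $G^i$ are independent with distribution $\gamma_P$. We use Gromov's theorem:[11] if two complete separable metric spaces carry probability measures of full support, and the distance matrices of $k$ independent points have the same distribution for every $k$, then there is a measure preserving isometry of one space onto the other.

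For $P,Q\in\mathcal P$ we obtain an isometry of $E_P$ onto $E_Q$ carrying $\gamma_P$ to $\gamma_Q$. By the Mazur–Ulam theorem, a surjective isometry of real normed spaces is affine. This one is linear, since both measures have mean zero. Its adjoint maps one dual ball onto the other and preserves the $L^2$ metrics. Hence $K_P$ and $K_Q$ are isometric.

Suppose instead that (b) holds. Let $W$ be an $E_P$-valued process with independent increments, $W(t)-W(s)$ being distributed as $(t-s)^{1/2}G_P$. Condition (b) says that the finite-dimensional distributions of $\|W(t)-W(s)\|$ do not depend on $P$.

A continuous Gaussian process on a compact metric space, all of whose increments have positive variance, almost surely has a unique maximizer.[12] Thus almost every $y\in E_P$ attains its maximum $\|y\|$ on $K_P$ at a unique point $\phi(y)$. For such $y$, if $y_r\to y$ and $\lambda_r\to\infty$, then

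$$\|\lambda_ry_r+z\|-\|\lambda_ry_r\|\to z(\phi(y)),\qquad z\in E_P. \tag{4.1}$$

Indeed, the left side lies between the values of $z$ at a maximizer of $y_r$ and at a maximizer of $y_r+z/\lambda_r$, and both maximizers tend to $\phi(y)$.

The variables $r^{-i/2}(W(1+r^i)-W(1))$, $1\le i\le m$, are independent of $W$ on $[0,1]$. As $r\to\infty$ they converge jointly in distribution to independent copies $Y_i$ of $G_P$. By (4.1), the differences

$$\|W(1+r^i)-W(s)\|-\|W(1+r^i)-W(1)\|,\qquad i\le m,\quad 0\le s\le1,$$

converge in finite-dimensional distributions to $(W(1)-W(s))(\phi(Y_i))$. Given the $Y_i$, this is an $m$-dimensional Brownian motion in $1-s$ whose covariance matrix is the Gram matrix of the $\phi(Y_i)$. That matrix is recovered from the quadratic variation. So the distribution of the infinite Gram matrix does not depend on $P$.

With probability 1 the $Y_i$ are dense in $E_P$. The $\phi(Y_i)$ then determine the norm, and their closed convex hull is $K_P$. The Gram matrix therefore determines $K_P$ up to isometry, and (A) follows.

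[11] M. Gromov, *Metric Structures for Riemannian and Non-Riemannian Spaces*, 1999, Chapter 3½; see also A. M. Vershik, *Russian Math. Surveys*, Vol. 59 (2004), pp. 259–295.

[12] J. Kim and D. Pollard, *Ann. Statist.*, Vol. 18 (1990), pp. 191–219, Lemma 2.6.

**5. A one-dimensional limit of the class.** We assume (3.1) and prove (B). Let $\mathcal G$ be the countable set of rational absolutely convex combinations of members of $\mathcal F$. After adding constants and discarding a null set, we may suppose that they take values in $[0,1]$.

Identify a sequence of $n$ numbers with the step function taking these values on $n$ equal subintervals of $[0,1]$. For $x\in\Omega^n$, let $T(x)$ be the closure in $H$ of

$$\{(f(x_1),\dots,f(x_n)):f\in\mathcal G\}.$$

This set is compact, convex and symmetric. Since $\mathcal G$ is countable, it depends measurably on $x$ in the Hausdorff metric.

*Step 1. For each $\varepsilon>0$ there is an $M$ such that, for every $n$ and almost every $x$, the set $T(x)$ contains at most $M$ points at mutual distances greater than $\varepsilon$.*

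Given finitely many functions of $\mathcal G$, partition $\Omega$ into finitely many cells on which each of them oscillates by less than $\varepsilon/4$. For almost every $x$, the cell $A_i$ containing $x_i$ has positive measure. Put

$$P=\frac1n\sum_{i=1}^n\mu(\,\cdot\mid A_i). \tag{5.1}$$

If the functions are $\varepsilon$-separated in $T(x)$, they are $\varepsilon/2$-separated in $K_P$, which is isometric to the compact set $K$. There are only countably many finite subsets of $\mathcal G$, so the assertion follows.

*Step 2. Let $A_1,\dots,A_n$ be any sets of positive measure, and let $P$ be given by* (5.1). *If the $X_i$ are independent with distributions $\mu(\cdot\mid A_i)$, and $\hat P$ is their empirical distribution, then*

$$E\sup_{f,g\in\mathcal G}\Big|\,|f-g|_{\hat P}^2-|f-g|_P^2\Big|\le\delta_n, \tag{5.2}$$

*where $\delta_n\to0$ does not depend on the $A_i$.*

The functions $h$ of the form $f-g$ or $(f-g)^2$ are bounded by 1. By Step 1, together with a subdivision of the range of additive constants, their vectors of values at the $X_i$ can almost surely be covered by $M'(\varepsilon)$ balls of root mean square radius $\varepsilon$. Symmetrization with independent random signs $\sigma_i$ requires only independence of the $X_i$, and gives

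$$E\sup_h\Big|\int h\,d(\hat P-P)\Big|\le2E\sup_h\Big|\frac1n\sum\sigma_ih(X_i)\Big|\le2\varepsilon+2\Big(\frac{2\log 2M'(\varepsilon)}n\Big)^{1/2}.$$

This implies (5.2).

*Step 3. There are compact convex symmetric sets $T_n$ of sequences of length $n$ with the following properties. Retaining any $m$ specified coordinates, in their order, maps $T_n$ onto $T_m$; and $T_n\to K$ in the Gromov–Hausdorff sense.*

Let $\Sigma_n$ be the support of the distribution of $T(x)$ under $\mu^n$. It is compact in the Hausdorff metric. Almost every infinite sample $x_1,x_2,\dots$ has $T(x_{i_1},\dots,x_{i_n})\in\Sigma_n$ for all $n$ and all $i_1<\dots<i_n$. Fix one such sample.

Color the increasing $n$-tuples of indices according to a finite partition of $\Sigma_n$ into sets of small diameter. Ramsey's theorem gives an infinite set of indices all of whose $n$-tuples have the same color. By a diagonal argument over $n$ and the diameter, there is a subsequence along which $T(x_{i_1},\dots,x_{i_n})$ converges to some $T_n\in\Sigma_n$ as $i_1\to\infty$, for every $n$. Deletion of coordinates is continuous, so the first property holds.

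The event that $T(x)$ is within $1/n$ of $T_n$ has positive $\mu^n$-measure. Approximating it by a finite disjoint union of rectangles, we find a rectangle $A_1\times\dots\times A_n$ in which its conditional probability exceeds $\frac12$. By Markov's inequality, the event contains a point $x$ of this rectangle at which the supremum in (5.2) is at most $3\delta_n$. The Gromov–Hausdorff distance between $T(x)$ and $K_P$ is then at most $(3\delta_n)^{1/2}$. Since $K_P$ is isometric to $K$, the second property follows.

*Step 4. The union of the $T_n$ is relatively compact in $H$.*

Suppose that some $c\in T_n$ has indices $i_1<j_1<\dots<i_m<j_m$ with $|c_{i_l}-c_{j_l}|>\varepsilon$ for all $l$. Retaining one index from each pair gives $2^m$ points of $T_m$. They are the vertices of a box whose sides lie between $\varepsilon$ and 1.

By the law of large numbers, any fixed number of independently chosen vertices are at mutual distances greater than $\varepsilon/2$ in $H$, with probability tending to 1 as $m\to\infty$. Since $T_m$ converges to a compact space,

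$$m\le m(\varepsilon) \tag{5.3}$$

for a bound $m(\varepsilon)$ independent of $n$ and $c$.

Read $c$ from the left until its oscillation first exceeds $\varepsilon$, set that last term apart, and begin again. By (5.3) this divides $c$ into at most $2m(\varepsilon)+1$ blocks of oscillation at most $\varepsilon$. Thus $c$ is uniformly within $\varepsilon$ of a step function with values in $[0,1]$ and at most $2m(\varepsilon)$ jumps. Such step functions form a compact subset of $H$, which proves the assertion.

*Step 5. The limit.* A subsequence of the $T_n$ converges in the Hausdorff metric of $H$ to a compact convex symmetric set $L$. By Step 3, $L$ is isometric to $K$.

Let $S$ consist of the sequences $(c_1,\dots,c_m)$ with terms in $[0,1]$ such that, for every $r$, the sequence obtained by repeating each term $r$ times belongs to $T_{mr}$. Property (i) follows from Step 3, and (iii) from (5.3). The values of an $S$-step function at $n$ equally spaced points form a subsequence of such a repetition, and so belong to $T_n$. Hence every $S$-step function belongs to $L$.

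Conversely, let $g\in L$. Along a subsequence, versions of elements $g_n\in T_n$ with values in $[0,1]$ converge almost everywhere to a version of $g$. If $u_1<\dots<u_m$ are points of convergence, then $(g(u_j))_{j\le m}\in T_m$ by Step 3.

Suppose that the $u_j$ are also points of approximate continuity of $g$. Each can be replaced by $r$ distinct nearby points of convergence, at which $g$ is arbitrarily close to $g(u_j)$. Since $T_{mr}$ is closed, $(g(u_j))_{j\le m}\in S$. This proves (ii).

Finally choose $u_j$ uniformly in the $j$th of $m$ equal subintervals. The $S$-step function with value $g(u_j)$ on that subinterval has expected squared distance from $g$ tending to zero. So $L$ is the closure of the $S$-step functions, and (B) is proved.

**6. Transformation of the class to the unit interval.** We prove (C). Let $\theta$ be an isometry of $L$ onto $K$, extended linearly. We shall use repeatedly the fact that a function with values in $[0,1]$ and standard deviation $\frac12$ is the indicator of a set of measure $\frac12$.

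The set $L$ contains such a function, so $(1,0)\in S$ by (i) and (ii). Hence $L$ contains every $1_{[0,s]}$, and $\theta$ is defined on all of $H$. There are two cases, of which the norms of Kuiper and of Kolmogorov are the simplest examples.

*First case: $(0,1,0)\in S$.* Then $L$ contains the indicators of all arcs of $\mathbb R/\mathbb Z$. The image of the half circle $[u,u+\frac12)$ is the indicator of a set $B_u$ of measure $\frac12$, and

$$\mu(B_u\triangle B_v)=2(v-u),\qquad0\le u\le v\le\tfrac12.$$

Equality in the triangle inequality shows that $B_0\triangle B_u$ increases with $u$ on $[0,\frac12]$. Its two parts $B_0\setminus B_u$ and $B_u\setminus B_0$ each have measure $u$. Define a uniform variable $U$ by

$$\{U<u\}=B_0\setminus B_u,\qquad\{\tfrac12\le U<\tfrac12+u\}=B_u\setminus B_0.$$

Then $\theta g=g(U)$ whenever $g$ is the indicator of a half circle.

Let $J$ be an arc of length $\varepsilon\in(0,\frac12)$, put $J'=J+\frac12$, and let $g_J$ be a version of $\theta1_J$ with values in $[0,1]$. The function $1_J-1_{J'}$ is a difference of two half circle indicators, and its covariance with $1_J$ is $\varepsilon$. Consequently

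$$\int_{U\in J}g_J\,d\mu-\int_{U\in J'}g_J\,d\mu=\varepsilon.$$

This forces $g_J=1$ on $\{U\in J\}$ and $g_J=0$ on $\{U\in J'\}$.

Apply the same conclusion to an adjacent arc $I$ which completes $J$ to a half circle. We have $g_J+g_I=1_{J\cup I}(U)+\kappa$ for some constant $\kappa$, and so $g_J=\kappa$ on $\{U\in I\cup I'\}$. Comparing the variances of $1_J$ and $g_J$,

$$\varepsilon(1-\varepsilon)=\tfrac12\varepsilon+(\kappa-\tfrac12)^2\,2\varepsilon(1-2\varepsilon).$$

Thus $\kappa$ is 0 or 1. That is, $\theta1_J$ is either $1_J(U)$ or $-1_J(U+\frac12)$.

These two elements are distinct and depend continuously on $J$, and the family of arcs considered is connected. So the same alternative holds for every $J$. The indicators of these arcs span a dense subspace of $H$, and (C) follows, with $U$ or with $U+\frac12$ modulo 1.

*Second case: $(0,1,0)\notin S$.* By (i) and (ii), every indicator in $L$ is monotone. So $L$, and therefore each $K_Q$, has only two points of norm $\frac12$, and they are opposite. By compactness there is an $\eta\in(0,\frac14)$ such that any point of norm at least $\frac12-\eta$ has inner product greater than $\frac18$ with one of them. This has the following consequence.

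(6.1) *Let $1_C\in K$, and let $g\in K$ take values in $[0,1]$. Then the sets $\{g\le\eta\}$ and $\{g\ge1-\eta\}$ cannot both meet each of $C$ and its complement in positive measure.*

Otherwise let $Q\ll\mu$ give mass $\frac14$ to each of the four intersections. Then $|1_C|_Q=\frac12$, $|g|_Q\ge\frac12-\eta$, and $|\operatorname{Cov}_Q(g,1_C)|\le\eta/4$, contrary to the choice of $\eta$.

We can now recognize indicators from second moments.

(6.2) *Let $Q$ be equivalent to $\mu$, and let $1_C,g\in K$, with $Q(C)=\frac12$. Suppose that, for some $\varepsilon\in(0,\eta/4]$,*

$$|g|_Q^2=\tfrac14-\varepsilon^2,\qquad\operatorname{Cov}_Q(g,1_C)=\tfrac14-\tfrac12\varepsilon.$$

*Then $g$ is an indicator.*

To prove this, take $g$ with values in $[0,1]$ and put $w=|g-1_C|$. Let $a$ and $b$ be the $Q$-integrals of $w$ over $C$ and over its complement. The covariance condition gives $a+b=\varepsilon$. The mean of $g$ is $\frac12+b-a$, and $g(1-g)=w(1-w)$. The variance condition therefore gives

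$$\int w(1-w)\,dQ=\varepsilon^2-(b-a)^2=4ab.$$

Suppose that $a$ and $b$ are both positive. Then $\int_Cw(1-w)\,dQ\le4\varepsilon\int_Cw\,dQ$, so $w\ge1-4\varepsilon$ on a part of $C$ of positive measure. Also $w\le2\varepsilon$ on such a part, because the average of $w$ over $C$ is $2a$. The same holds on the complement of $C$, contradicting (6.1). Hence $ab=0$, and $w$ takes only the values 0 and 1. This proves (6.2).

Put $g_s=\theta1_{[0,s]}$. Let $[\alpha,\beta]$ be the largest interval containing $\frac12$ on which $g_s$ is an indicator $1_{C_s}$. It is closed because a limit of indicators is an indicator. By (6.2) with $Q=\mu$, we have $\alpha<\frac12<\beta$.

For $0<s<t<1$ in this interval, (6.1) shows that one of the four intersections formed from $C_s$, $C_t$ and their complements is null. Their covariance $s(1-t)$ is positive, so the sets are nested. The variances give $\mu(C_s)\in\{s,1-s\}$, and $|\mu(C_t)-\mu(C_s)|=t-s$ for nearby $s,t$. Replacing $\theta$ by $-\theta$ if necessary, we may therefore suppose that the $C_s$ increase and $\mu(C_s)=s$.

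On $D=C_\beta\setminus C_\alpha$ define $U$ by $\{U\le s\}=C_s\setminus C_\alpha$. We claim that, for versions with mean zero,

$$\theta g=g(U)\ \text{ on }D,\qquad g\in L. \tag{6.3}$$

Taking covariances with $g_t-g_s$ shows that the conditional expectation of $\theta g$ given $U$, on $D$, is $g(U)$. Conditional expectation is thus a nonexpanding map of $K_{\mu(\cdot\mid D)}$ onto the set of restrictions of $L$ to $[\alpha,\beta]$, taken with normalized Lebesgue measure.

The first of these sets is isometric to $L$ by (3.1) and (B). So is the second, since the restrictions of the $S$-step functions, rescaled to $[0,1]$, are exactly the $S$-step functions. A nonexpanding map of a compact metric space onto itself is an isometry.[13] Hence conditional expectation does not reduce the variance of $\theta g$ on $D$, and (6.3) follows.

It remains to show that $[\alpha,\beta]=[0,1]$. Suppose not, and suppose first that $\alpha\ge1-\beta$, so that $\alpha>0$. Choose $p$ with $p\alpha=\frac12-\eta/8$. Since $p(\alpha+1-\beta)<1$, there is a probability measure $\lambda$ on $[0,1]$ with density $p$ off $[\alpha,\beta]$ and a constant density $p'>0$ on it. Let $Q$ have $\mu$-density $p$ off $D$ and $p'$ on $D$.

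For $g,h\in L$, again with mean zero versions, (6.3) gives

$$\int\theta g\,\theta h\,dQ=p\int_0^1gh+(p'-p)\int_\alpha^\beta gh=\int gh\,d\lambda,$$

and similarly $\int\theta g\,dQ=\int g\,d\lambda$. So $\theta$ carries covariances under $\lambda$ to covariances under $Q$.

The median $s_0$ of $\lambda$ lies in $(\alpha,\beta)$, with $\lambda[\alpha,s_0]=\eta/8$ and $Q(C_{s_0})=\frac12$. For every $s$ slightly less than $\alpha$, statement (6.2) applies to $C=C_{s_0}$ and $g=g_s$, with $\varepsilon=\lambda[s,s_0]$. Thus $g_s$ is an indicator, contrary to the definition of $\alpha$. If $1-\beta>\alpha$, the same argument applies at the other end.

Hence $[\alpha,\beta]=[0,1]$, the set $D$ has full measure, and (6.3) is the assertion (C).

[13] Burago, Burago and Ivanov, *op. cit.*, §1.6.
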